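# Zeroth-Order Bilevel Optimization without Lipschitz Hessians: Nested Evaluation Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic bilevel programs with $n$ upper-level and $m$ lower-level variables can be solved with a number of function evaluations linear in $n+m$, provided the lower level has Lipschitz Hessians. We determine the complexity without such smoothness. Our main result is an equivalence that holds for every bounded, uniformly Lipschitz family of hyperobjectives on a ball and every solution concept. Up to logarithmic factors, the bilevel complexity is $m$ times the number of independent noisy values of the hyperobjective that a single-level method needs. Stochastic gradients remove the factor $m$ and change nothing else. As a consequence, finding a $(\delta,\epsilon)$-Goldstein stationary point takes $\tilde\Theta(mn^2\delta^{-3}\epsilon^{-3})$ function evaluations, or $\tilde\Theta(n^2\delta^{-3}\epsilon^{-3})$ stochastic gradients. For small $\epsilon$, and $m$ somewhat larger than $n$ in the zeroth-order case, these lower bounds persist when both objectives have Lipschitz gradients.

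## 1 Introduction

This paper concerns the stochastic bilevel program (BLP)

$$\min_{x\in X}\ \psi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^m}g(x,y).\tag{1}$$

Here $X\subseteq\mathbb R^n$ is closed and convex, $f=\mathbb E F(\cdot,\cdot,\xi)$, $g=\mathbb E G(\cdot,\cdot,\zeta)$, and $g$ is strongly convex in $y$. A zeroth-order algorithm sees only values of $F$ and $G$. We call $\psi$ the hyperobjective.

Such problems arise when a leader tunes a system whose response is defined by a simulator or a training procedure. The obvious approach is nested: choose $x$, solve the lower level, evaluate $f$, and pass the result to a derivative-free method. Its cost is the product of an inner and an outer cost. Much of the BLP literature avoids this product by differentiating the lower-level optimality condition [4], or by approximating that derivative with a penalty. The guarantees require $g$ to have a Lipschitz Hessian, which is a strong demand on a black box. We ask what is possible without it.

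**Earlier BLP Results and Our Contributions.** Aghasi and Ghadimi [2] gave the first fully zeroth-order stochastic method for (1). Aghasi, Kwon and Ghadimi [1] then reached $\mathbb E\|\nabla\psi\|^2\le\epsilon^2$ with $\tilde{\mathcal O}(m(m+n)^2\epsilon^{-4})$ evaluations by estimating Hessians, and with $\mathcal O((n+m)\epsilon^{-4})$ by a penalty method. Rando and Vaiter [3] matched these rates with single-loop methods. All three works assume that every sample of $G$ has a Lipschitz Hessian. The recent tight bounds for stochastic first-order BLP [5, 6, 7] also concern smooth problems.

For nonsmooth $\psi$, the closest work is that of Cui, Shanbhag and Yousefian [8]. They assume regularity of the two levels in $y$ and Lipschitz continuity of the hyperobjective, and they also allow constraints and variational inequalities. At a fixed smoothing radius, their nested method uses $\mathcal O(n^6\epsilon^{-6})$ lower-level operator samples to bring the residual of the smoothed problem to $\epsilon$. Other works assume deterministic objectives [9] or access to the follower's response [10]. The best lower bound we know in this setting is the single-level bound $\Omega(n\delta^{-1}\epsilon^{-3})$ [11].

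Our first contribution reduces the complexity of (1) to a single-level quantity. Fix a family of hyperobjectives and a goal. Let $\mathsf N$ be the number of values of $\psi$, each with independent noise, needed to reach that goal. Theorems 1 and 2 show that the BLP needs

$$\tilde\Theta(m\,\mathsf N)\ \text{ function evaluations},\qquad\text{or}\qquad\tilde\Theta(\mathsf N)\ \text{ stochastic gradients},$$

up to a change of $0.1$ in the success probability. So no warm start, penalty, or implicit differentiation improves on a nested method in the worst case. In single-level optimization, evaluating one sample at two points saves a factor $n$ over independent noise [12, 13]. Across a lower level this saving is lost, and gradients do not restore it.

Our second contribution is the resulting optimal rates. Goldstein stationarity costs $\tilde\Theta(mn^2\delta^{-3}\epsilon^{-3})$ evaluations (Theorem 3), and minimizing a smooth, strongly convex $\psi$ costs $\tilde\Theta(mn^2\epsilon^{-2})$ (Corollary 1). Cubic dependence on the dimension, which [1] removes for smooth problems, is therefore unavoidable for every algorithm in the general case. For small $\epsilon$ we also prove the Goldstein lower bound with $\nabla f$ and $\nabla g$ jointly Lipschitz. With function values, this refinement needs $m\ge\tilde\Omega(n)$.

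The upper bounds combine known tools: Gaussian smoothing [14], multilevel debiasing of minimizers [15, 16], and the method of [17]. The main new work is the converse. It borrows Bernoulli amplification from [18], used for BLP in [5, 7], and random partitions from metric geometry [19]. Our path construction draws on hidden paths [20] and hidden cones [21]. The equivalence is similar in spirit to the composition theorem of Ben-David and Blais for Boolean functions [22].

The rest of this section fixes assumptions and notation. Section 2 gives the algorithm, Section 3 proves its optimality, and Section 4 derives the rates.

### 1.1 Main Assumptions

Throughout, $L$ is fixed and exceeds a sufficiently large absolute constant.

**Assumption 1.** For every $x\in X$:

a) $f(x,\cdot)$ is $L$-Lipschitz, and $\operatorname{Var}F(x,y,\xi)\le L^2$ for all $y$.

b) $g(x,\cdot)$ is $L^{-1}$-strongly convex, and $\|y^*(x)\|\le L$.

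c) $G(x,\cdot,\zeta)$ is locally Lipschitz, and $\mathbb E\|\nabla_yG(x,y,\zeta)\|^2\le L^2(1+\|y\|^2)$ for almost every $y$.

As in [8], regularity in $x$ will be imposed on $\psi$. The next assumption is used only to strengthen lower bounds.

**Assumption 2.** $F=f$ is noiseless. The maps $f$, $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $(x,y)$. The full gradient $\nabla G$ is unbiased for $\nabla g$, with variance at most $L^2$.

Algorithms are randomized and adaptive, and work in rounds. In a round, the algorithm selects $F$ or $G$ and any finite list of points. One fresh sample is then drawn and used at all those points. Each point counts as one *evaluation*. The *zeroth-order oracle* returns values. The *first-order oracle* also returns the gradients in $y$ and in $x$ wherever they exist. We put $\bar m=m$ for the zeroth-order oracle and $\bar m=1$ for the first-order oracle.

### 1.2 Review of Zeroth-order Approximations

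Fix $x$, let $v\sim\mathcal N(0,I_m)$, and put $g_\mu(y)=\mathbb E g(x,y+\mu v)$. Depending on the oracle, we use

$$\tilde\nabla G_\mu(y)=\frac{G(x,y+\mu v,\zeta)-G(x,y-\mu v,\zeta)}{2\mu}\,v\qquad\text{or}\qquad\tilde\nabla G_\mu(y)=\nabla_yG(x,y+\mu v,\zeta).\tag{2}$$

**Proposition 1.** Let Assumption 1 hold and $\mu^2m\le1$. Then $\mathbb E\tilde\nabla G_\mu(y)=\nabla g_\mu(y)$ and $\mathbb E\|\tilde\nabla G_\mu(y)\|^2=\mathcal O(\bar m(1+\|y\|^2))$. Moreover, $g_\mu\ge g(x,\cdot)$ and $g_\mu(y^*(x))\le g(x,y^*(x))+\mathcal O(\mu\sqrt m)$.

*Proof.* See Appendix A.

We also use ball averages. If $h:\mathbb R^n\to\mathbb R$ is $S$-Lipschitz, its average $h^{(\eta)}$ over balls of radius $\eta$ satisfies

$$\nabla h^{(\eta)}(x)=\frac n\eta\,\mathbb E[h(x+\eta u)\,u],\qquad u\text{ uniform on the unit sphere}.\tag{3}$$

In particular, $\nabla h^{(\eta)}$ is $nS/\eta$-Lipschitz.

### 1.3 Notation and Definitions

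We write $B(x,r)$ for the closed Euclidean ball and $\Pi_S$ for projection onto $S$. The letters $c,C$ denote absolute constants. Constants in $\mathcal O(\cdot)$ may depend on $L$, and tildes hide logarithmic factors.

The Goldstein subdifferential $\partial_\delta\psi(x)$ is the convex hull of the Clarke subdifferentials over $B(x,\delta)$. A point is *$(\delta,\epsilon)$-stationary* if this set contains a vector of norm at most $\epsilon$.

A *task* is a family $\Psi$ of functions on $X$, with a set of acceptable outputs for each member. A *noisy oracle* for $\psi$ answers a query $x$ with a fresh draw from a distribution of mean $\psi(x)$ and variance at most $1$. A single-level algorithm solves the task with probability $p$ if it does so for every $\psi\in\Psi$ and every noisy oracle. A bilevel algorithm solves it with probability $p$ if it does so on every instance that satisfies Assumption 1 and has its hyperobjective in $\Psi$.

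## 2 Nested Zeroth-Order Bilevel Algorithm

We build a noisy oracle for $\psi$ from about $\bar m$ evaluations per call. The first step estimates $\psi(x)$ to a prescribed accuracy.

**Algorithm 1 (Hyperobjective estimation at level $j$).**

1. Set $a=2^{-j}$, $\mu=a^2/\sqrt m$ and $y_0=0$. Set $\beta=c_La^2/\bar m$, where $c_L>0$ is small and depends only on $L$.
2. Run $y_{k+1}=y_k-\beta\tilde\nabla G_\mu(y_k)$ for $K=\lceil(4L/\beta)\log(2/a)\rceil$ steps.
3. Return the mean $V_j$ of $4^j$ independent values $F(x,y_K,\xi)$.

**Lemma 1.** Algorithm 1 uses $\mathcal O(\bar m(j+1)4^j)$ evaluations, and $\mathbb E(V_j-\psi(x))^2=\mathcal O(4^{-j})$.

*Proof.* See Appendix B.

**Algorithm 2 (The nested multilevel method).** The input is a single-level algorithm that makes at most $N$ queries. Take $J=\mathcal O(\log 2N)$ with a large enough constant. Answer each query $x$ with the mean of $\mathcal O(J)$ independent copies of

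$$V_0+\sum_{j=1}^J4^jB_j\,(V_j-V'_{j-1}),\qquad B_j\sim\text{Bernoulli}(4^{-j}).\tag{4}$$

All variables in (4) are independent, $V'_j$ is distributed as $V_j$, and a term is computed only when $B_j=1$.

**Theorem 1.** If a task can be solved with probability $p$ from $N$ noisy values, then a bilevel algorithm solves it with probability $p-0.1$ using $\mathcal O(\bar mN\log^3 2N)$ evaluations.

*Proof.* By Lemma 1, (4) has variance $\mathcal O(J)$, expected cost $\mathcal O(\bar mJ^2)$, and bias $b(x)=\mathbb EV_J-\psi(x)=\mathcal O(2^{-J})$. Choose the constants so that each answer has variance at most $1/2$ and $100Nb(x)^2\le1/2$.

For the analysis, modify each answer by subtracting $100Nb(x)$ with probability $1/(100N)$. The modified answers have mean $\psi(x)$ and variance at most $1$, so they form a noisy oracle. They coincide with the actual answers throughout the run with probability at least $0.99$. Stopping at $100$ times the bound on the expected cost loses at most another $0.01$. ∎

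## 3 Optimality of the Nested Algorithm

We now prove the converse by simulating any bilevel algorithm with a noisy oracle. Let $X=B(0,R_X)$, and suppose that every $\psi\in\Psi$ is $\ell$-Lipschitz with $|\psi|\le1$. Extend $\psi$ to $\mathbb R^n$ as $\psi\circ\Pi_X$. Let $N$ be the budget of the bilevel algorithm, and fix

$$\Lambda\ge\log\big(mnN(3+\ell R_X)\big),\qquad J=\lceil C\Lambda\rceil,\qquad\bar\ell=n^{5/2}\Lambda^2\ell .$$

We write $\psi$ as a telescoping sum of approximations $\psi_j$ with errors of order $2^{-j}$, and place each increment inside $G$. Three devices protect level $j$. It appears in only about a fraction $4^{-j}$ of the samples. A *key* forces the algorithm to spend about $m$ of these appearances near $x$ before it sees $\psi_j$ there. Finally, $\psi_j$ is a *mask*: near $x$ it discloses only $\mathcal O(1)$ approximate values of $\psi$ on average.

### 3.1 Mask Analysis

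A mask built on a known partition would not suffice. By Lebesgue's covering theorem, $n+1$ cells meet somewhere, and the algorithm could read many values at that point. We therefore use a hidden random partition.

Fix $0\le j\le J$ and a large constant $C_0$. Put

$$a=2^{-j},\qquad D=a/\ell,\qquad R_j=\frac{D}{8C_0n^2\Lambda},\qquad S=\ell+\frac{4a}{R_j}.$$

Draw a homogeneous Poisson process of *sites* in $B(0,R_X+2D)$, with $C_0n\Lambda$ expected sites per ball of radius $D$. Give the sites independent uniform time stamps, and list them as $s_1,\dots,s_K$ in order of time. Each site $s_i$ also receives a label $v_i$, drawn independently from a distribution depending on its position. The label is *accurate* if $|v_i-\psi(s_i)|\le a$.

Let $I_i(x)$ be the interval with center $v_i$ and half-length $S(\|x-s_i\|-D)_+$. For $j<J$, define

$$\bar\psi_j(x)=\Pi_{I_1(x)}\circ\cdots\circ\Pi_{I_K(x)}(0),\qquad\psi_j=\bar\psi_j^{(R_j)}.$$

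Set $\psi_{-1}=0$ and $\psi_J=\psi$.

The sites *cover* if every point of $X$ is within $D-2R_j$ of a site. To *expose* $x_0\in X$ is to learn the positions, stamps and labels of the following sites:

- the earliest site in $B(x_0,D-2R_j)$;
- all sites in the shell $D-2R_j<\|s-x_0\|<D+3R_j$.

**Lemma 2.** Let $0\le j<J$.

a) The sites cover with probability at least $1-1/(100J)$.

b) Suppose that they cover and all labels are accurate. Then on $X$ we have $|\psi_j-\psi|\le3\cdot2^{-j}$ and $\|\nabla\psi_j\|\le C\bar\ell$, and $\nabla\psi_j$ is $C\bar\ell^22^j$-Lipschitz. Exposing $x_0$ determines $\psi_j$ and $\nabla\psi_j$ on $B(x_0,R_j)$.

c) Consider any adaptive procedure that accesses the sites only through exposures. The expected number of distinct sites it learns is at most twice its expected number of exposures.

*Proof.* See Appendix C.1.

### 3.2 Lower-Level Analysis

Write $y=(y_0,\dots,y_J,y',t)$. Each block $y_j$ has dimension $m'=\lfloor(m-1)/(J+1)\rfloor$, the coordinate $t$ is scalar, and $y'$ holds any unused coordinates.

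The key of level $j$ is $\theta_j(x)=\Theta_j\Phi_j(x)$. Here $\Theta_j$ has $m'$ rows and independent $\mathcal N(0,1/m')$ entries, and $\Phi_j(x)$ is a unit feature vector in $\ell_2$. For a large constant $C_1$, we distinguish three cases.

- *No keys* are used if the oracle is first-order or $m<C_1\Lambda^2$.
- *Cube keys* are used if $C_1\Lambda^2\le m<C_1n\Lambda^2$. Then $\Phi_j(x)$ is the basis vector indexing the cube that contains $x$ in a grid of mesh $R_j/\sqrt n$. These keys are discontinuous in $x$.
- *Smooth keys* are used if $m\ge C_1n\Lambda^2$. Then $\langle\Phi_j(x),\Phi_j(x')\rangle=\exp(-\Lambda\|x-x'\|^2/R_j^2)$.

A *measurement* at $(x,u)$ returns $\langle u,\theta_j(x)\rangle$. It is a *hit* if $\|u\|<6$ and the result exceeds $1/32$.

**Lemma 3.** Suppose that a procedure accesses $\Theta_j$ only through $k\le N$ adaptive measurements, where $k$ may be random.

a) Let $q$ be the largest number of hits whose locations $x$ are pairwise more than $R_j$ apart. Then $\mathbb Eq\le C\,\mathbb Ek/m'$.

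b) For cube keys, with probability at least $1-2Ne^{-cm'}$, we have $\frac12\le\|\theta_j(x)\|\le2$ at every measured $x$.

c) For smooth keys, with probability at least $1-Ce^{-cm'}$, we have $\frac12\le\|\theta_j\|\le2$ and $\|\nabla^r\theta_j\|\le C(\bar\ell2^j)^r$ for $r=1,2$ throughout $X$.

*Proof.* See Appendix C.2.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a large absolute constant $\kappa$, define

$$H(u,\tau,\theta,b)=\langle u,\theta\rangle\,\chi\Big(\frac{\|u\|^2}{\kappa^2}\Big)+b\,\tau\chi(\tau^2)\,\chi\Big(\frac{\|u\|^2}{9}\Big)\big(1-\chi(32\langle u,\theta\rangle)\big).$$

This depends on $\theta$ only through $\langle u,\theta\rangle$, and its second term vanishes unless the measurement is a hit. Without keys, we drop the blocks $y_j$, take $H=b\,\tau\chi(\tau^2)$, and regard every point as a hit.

Put $\rho_j=\kappa(j+1)^22^{-j}$ and $\pi_j=\min\{1,(j+1)^2\rho_j^2\}$, and let

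$$h_j(x,y)=\rho_j^2\,H\Big(\frac{y_j}{\rho_j},\ \frac{t-\psi_j(x)}{\rho_j},\ \theta_j(x),\ \frac{\psi_j(x)-\psi_{j-1}(x)}{\rho_j}\Big).$$

The constant in $J$ is chosen so that $N\pi_J\le0.01$ and $2^J\ge e^\Lambda$. The sample $\zeta=(B_0,\dots,B_J)$ consists of independent $\text{Bernoulli}(\pi_j)$ variables. Our instance is

$$F(x,y)=t,\qquad G(x,y,\zeta)=\frac12\|y\|^2-\sum_{j=0}^J\frac{B_j}{\pi_j}\,h_j(x,y).\tag{5}$$

Call (5) *valid* if the sites cover at every level $j<J$, all labels are accurate, all keys have norm in $[\frac12,2]$, and any smooth keys satisfy the bounds of Lemma 3.c.

**Lemma 4.** A valid instance satisfies Assumption 1, and its hyperobjective is exactly $\psi$. It also satisfies Assumption 2, with $\|\nabla_xg\|\le C$, provided that

$$\ell\le n^{-5/2}\Lambda^{-5},\qquad\nabla\psi\text{ is }\ell^2e^\Lambda\text{-Lipschitz on }X,\qquad\text{and cube keys are not used.}\tag{6}$$

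In both statements $L$ can be taken to be an absolute constant.

*Proof.* See Appendix C.3.

### 3.3 Simulation Analysis

The simulator draws the keys and sites itself. It calls the noisy oracle only to label sites, and only when they are first exposed. The label of a site $s$ at level $j$ is the median of $\lceil C\Lambda\rceil$ means, each of $4^{j+1}$ noisy values at $\Pi_X(s)$. By Chebyshev's and Hoeffding's inequalities, it is inaccurate with probability at most $1/(400NJ)$.

**Algorithm 3 (Simulation of a bilevel algorithm).** Start with empty lists $\mathcal L_j$. Answer queries to $F$ directly. For each round of queries to $G$, draw $B_0,\dots,B_J$ and abort if $B_J=1$. Then, for each requested point $(x,y)$ and each $j$ with $B_j=1$:

1. Measure the key at $(x,y_j/\rho_j)$. If this is not a hit, the result determines $h_j(x,y)$.
2. If it is a hit and $x$ is more than $R_j$ from every point of $\mathcal L_j$, add $x$ to $\mathcal L_j$. Expose $x$ at level $j$ and, if $j\ge1$, at level $j-1$. Abort if an exposed inner ball contains no site.
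3. If it is a hit, compute $h_j$ from the exposures at a point of $\mathcal L_j$ within $R_j$ of $x$. For the first-order oracle, compute $\nabla h_j$ in the same way.

Answer according to (5), and finally return the output of the bilevel algorithm.

**Theorem 2.** Suppose that a bilevel algorithm with at most $N$ evaluations succeeds with probability at least $p$ on every valid instance (5) with $\psi\in\Psi$. Then the task can be solved with probability $p-0.1$ from $CN\Lambda^{10}/\bar m$ noisy values.

By Lemma 4, the hypothesis holds for every bilevel algorithm that solves the task. Under (6), it suffices that the algorithm handles instances satisfying both Assumptions 1 and 2.

*Proof.* We first count oracle calls. The points of a round are chosen before its sample is drawn. Hence at most $N\pi_j$ points are processed at level $j$ in expectation. The simulator accesses $\Theta_j$ only through measurements, and the points of $\mathcal L_j$ are hits that are pairwise more than $R_j$ apart. Lemma 3.a gives

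$$\mathbb E|\mathcal L_j|\le CN\pi_j/m'.$$

Each point of $\mathcal L_j$ causes at most two exposures, and each label they require costs at most $C\Lambda4^j$ calls. By Lemma 2.c and $4^j\pi_j\le\kappa^2(j+1)^6$, the expected number of calls is at most

$$\sum_{j<J}C\Lambda4^j\,\frac{N\pi_j}{m'}\le\frac{CN\Lambda^8}{m'}\le\frac{CN\Lambda^9}{m}.$$

Without keys, $\mathbb E|\mathcal L_j|\le N\pi_j$ gives $CN\Lambda^8$ calls. In that case $\bar m\le C_1\Lambda^2$, so this is at most $CN\Lambda^{10}/\bar m$.

We next couple the simulation with a valid instance. Imagine that all labels were drawn in advance. Replace each inaccurate label by the value of $\psi$ at its site. For cube keys, replace each key of norm outside $[\frac12,2]$ by a fixed unit vector. The resulting instance is independent of the samples $\zeta$ and of the algorithm's randomness. By Lemmas 2.a and 3.c, it is valid with probability at least $0.98$.

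When it is valid, Lemma 2.b shows that the simulated answers equal its answers, unless one of three events occurs:

- a replaced label is exposed;
- a replaced key is measured;
- some round has $B_J=1$.

Each has probability at most $0.01$. For the first, at most $4NJ$ labels are learned in expectation, and each is drawn afresh when first learned. The second is bounded by Lemma 3.b, and the third by $N\pi_J$.

Thus the simulation succeeds with probability at least $p-0.05$. Stopping at $100$ times the bound on the expected number of calls completes the proof. ∎

## 4 Optimal Sample Complexity

By Theorems 1 and 2, it remains to solve single-level problems. For stationarity we need the following lower bound.

**Proposition 2.** Let $\epsilon\le\delta\le1$, $\delta\epsilon\le c$ and $n\ge C\log(1/(\delta\epsilon))$. There is a family of $1$-Lipschitz functions $\psi=\psi^0+\phi$ on $\mathbb R^n$, with $\psi(0)-\inf\psi\le1$, such that:

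a) $\psi^0$ is common to the family, and $\psi^0$ and $\nabla\psi^0$ are $1$-Lipschitz.

b) Each $\phi$ is bounded by $1$, is $\sqrt{\epsilon/\delta}$-Lipschitz, vanishes for $\|x\|\ge C/\epsilon$, and has an $(n/(\delta\epsilon))^C$-Lipschitz gradient.

c) For every algorithm using at most $cn^2\delta^{-3}\epsilon^{-3}$ values with independent $\mathcal N(0,1)$ noise, there is a member on which its output is $(\delta,\epsilon)$-stationary with probability at most $1/5$.

*Proof.* See Appendix D.

**Theorem 3.** Let $X=\mathbb R^n$, $\delta,\epsilon\in(0,\frac12]$ and $\Lambda_0=\log(mn/(\delta\epsilon))$. Consider finding a $(\delta,\epsilon)$-stationary point with probability $2/3$, over all instances satisfying Assumption 1 for which $\psi$ is $1$-Lipschitz and $\psi(0)-\inf\psi\le1$.

a) $\mathcal O(\bar mn^2\delta^{-3}\epsilon^{-3}\Lambda_0^3)$ evaluations suffice.

b) Under the conditions of Proposition 2, every algorithm needs at least $c\,\bar mn^2\delta^{-3}\epsilon^{-3}\Lambda_0^{-10}$ evaluations.

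c) Part b) remains true for instances that also satisfy Assumption 2, provided that $\epsilon\le c\,\delta n^{-5}\Lambda_0^{-10}$ and either the oracle is first-order or $m\ge Cn\Lambda_0^2$.

*Proof.* a) We use the following result of Cutkosky, Mehta and Orabona [17]. Let $h$ be Lipschitz and differentiable with $h(0)-\inf h\le2$, and suppose that it has unbiased gradient estimates with second moment at most $\sigma^2$, where $\sigma\ge1$. Then $\mathcal O(\sigma^2\delta^{-1}\epsilon^{-3})$ estimates produce $\bar x$ with $\mathbb E\operatorname{dist}(0,\partial_\delta h(\bar x))\le\epsilon$.

Take $h=\psi^{(\delta/2)}$. Let $V^\pm$ be noisy values at $x\pm\delta u/2$, with $u$ uniform on the unit sphere. By (3), the vector $n(V^+-V^-)u/\delta$ is unbiased for $\nabla h(x)$, and its second moment is at most $Cn^2/\delta^2$. Also $\partial_{\delta/2}h\subseteq\partial_\delta\psi$, because $\nabla h$ is a local average of $\nabla\psi$; this step is from [23]. Apply the cited result with parameters $(\delta/2,\epsilon/10)$. By Markov's inequality, $\mathcal O(n^2\delta^{-3}\epsilon^{-3})$ noisy values give success probability $0.9$. Theorem 1 finishes the proof.

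b), c) Suppose that an algorithm succeeds with $N\le mn^2\delta^{-3}\epsilon^{-3}$ evaluations. We apply Section 3 to the functions $\phi$ of Proposition 2, with $\ell=\sqrt{\epsilon/\delta}$ and $\Lambda=C\Lambda_0$. Choose $R_X=\mathcal O(1/\epsilon)$, with $R_X\ge1$, so that each $\phi$ vanishes for $\|x\|\ge R_X/2$. An output is acceptable for $\phi$ if it is $(\delta,\epsilon)$-stationary for $\psi^0+\phi$.

Let $\varpi:\mathbb R^n\to B(0,R_X)$ be a smooth radial map with first and second derivatives bounded by $C$. Choose it to fix $B(0,R_X/2)$ and to send every other point to a point of norm at least $R_X/2$. Then $\phi\circ\varpi=\phi$.

A valid instance $(F,G)$ for $\phi$ yields the instance $\big(t+\psi^0(x),\,G(\varpi(x),y,\zeta)\big)$ on $\mathbb R^n$. Its hyperobjective is $\psi^0+\phi$, and each of its evaluations needs one evaluation of $(F,G)$. By Lemma 4 it satisfies Assumption 1. In case c), condition (6) holds, so it also satisfies Assumption 2.

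Theorem 2 now gives a single-level algorithm that uses $CN\Lambda_0^{10}/\bar m$ noisy values and succeeds with probability above $1/2$. Proposition 2.c yields the bound on $N$. ∎

The product of dimensions persists even when $\psi$ itself is smooth and strongly convex.

**Corollary 1.** Let $X=B(0,2)$. Let $\Psi$ consist of the $\frac1{40}$-strongly convex functions with $|\psi|\le1$, with $\psi$ and $\nabla\psi$ both $1$-Lipschitz, and with minimizer in $B(0,1)$. For $\epsilon\le c$, finding an $\epsilon$-minimizer with probability $2/3$ under Assumption 1 takes $\tilde\Theta(\bar mn^2\epsilon^{-2})$ evaluations.

*Proof.* The function $\psi^{(\sqrt\epsilon)}$ is strongly convex and within $\epsilon$ of $\psi$ on $B(0,1)$. By (3), it has gradient estimates with second moment $\mathcal O(n^2/\epsilon)$. Projected stochastic gradient descent with suffix averaging [24] therefore needs $\mathcal O(n^2/\epsilon^2)$ noisy values. Apply Theorem 1.

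Conversely, Shamir [13, Theorem 7] shows that $N$ noisy values leave an expected error of at least $c\min\{1,n/\sqrt N\}$ on some $\frac12$-strongly convex function with $\frac72$-Lipschitz gradient and minimizer in $B(0,1)$. After subtracting its value at $0$ and dividing by $20$, this function lies in $\Psi$.

Theorem 2 gives a single-level algorithm with success probability above $0.56$. Repeat it $\mathcal O(\log(1/\epsilon))$ times, and select an output within $2\sqrt{80\epsilon}$ of a majority of the outputs. With probability $1-\epsilon$, this point is within $3\sqrt{80\epsilon}$ of the minimizer. Its expected error is thus $\mathcal O(\epsilon)$, and the lower bound follows. ∎

## 5 Conclusion

Under Assumption 1, a stochastic BLP is equivalent, up to logarithmic factors, to optimization from independent noisy values of its hyperobjective. Each such value costs about $m$ function evaluations or one stochastic gradient. Every future bound for the single-level model therefore transfers to BLP.

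Under Assumption 2, our lower bounds require small $\epsilon$, and the zeroth-order one requires $m\ge\tilde\Omega(n)$. We have not determined the complexity of that smaller class outside this range. Our lower bounds also do not cover algorithms that return to a sample after seeing its values.

# Appendix (Supplement)

## A Section 1 Auxiliary Results

**Proof of Proposition 1.** Let $h(v)$ be the difference quotient in (2). Assumption 1.c gives $\mathbb E\|\nabla h\|^2\le L^2(2+\|y\|^2)$, and the same bound for the second moment of the first-order estimator.

For fixed $\zeta$, the function $h$ is odd, so the Gaussian Poincaré inequality gives $\mathbb E_vh^2\le\mathbb E_v\|\nabla h\|^2$. For compactly supported $h$, Stein's identity gives

$$\mathbb E\|v\|^2h^2=m\,\mathbb Eh^2+2\,\mathbb Eh\langle v,\nabla h\rangle\le m\,\mathbb Eh^2+\tfrac12\mathbb E\|v\|^2h^2+2\,\mathbb E\|\nabla h\|^2 .$$

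After rearranging, this extends to our $h$ by truncation. Hence $\mathbb E\|v\|^2h^2\le(2m+4)\mathbb E\|\nabla h\|^2$. The identity $\mathbb E[hv]=\mathbb E\nabla h$ shows that both estimators have mean $\nabla g_\mu(y)$.

Jensen's inequality gives $g_\mu\ge g(x,\cdot)$. Letting $\mu\to0$ in $\|\nabla g_\mu(y)\|^2\le L^2(2+\|y\|^2)$ shows that $g(x,y^*+u)-g(x,y^*)=\mathcal O(\|u\|+\|u\|^2)$. Taking $u=\mu v$ proves the last claim. ∎

## B Section 2 Auxiliary Results

**Proof of Lemma 1.** By convexity and Proposition 1,

$$\langle\nabla g_\mu(y),y-y^*\rangle\ge g_\mu(y)-g_\mu(y^*)\ge\frac{\|y-y^*\|^2}{2L}-\mathcal O(a^2).$$

For small $c_L$, the errors $e_k=\mathbb E\|y_k-y^*\|^2$ therefore satisfy

$$e_{k+1}\le\Big(1-\frac\beta L\Big)e_k+\mathcal O(\beta a^2)+\mathcal O(\beta^2\bar m)(1+e_k)\le\Big(1-\frac\beta{2L}\Big)e_k+\mathcal O(\beta a^2).$$

Since $e_0\le L^2$, we get $e_K=\mathcal O(a^2)$. Assumption 1.a then gives $\mathbb E(V_j-\psi(x))^2\le L^2(e_K+4^{-j})$. The cost is at most $2K+4^j$. ∎

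## C Section 3 Auxiliary Results

### C.1 Proof of Lemma 2

Write $R=R_j$.

a) The ball $X$ has an $R$-net of size at most $(1+2R_X/R)^n\le(C_0e^{C\Lambda})^n$. A given net point has no site within $D-3R$ with probability at most $\exp(-C_0n\Lambda/2)$. A union bound proves the claim for large $C_0$.

b) Projection onto an interval is the median of the point and the two endpoints. By induction, $\bar\psi_j$ is $S$-Lipschitz.

Put $E(x)=[\psi(x)-2a,\psi(x)+2a]$. Accuracy of the labels gives

$$|v_i-\psi(x)|\le2a+\ell(\|x-s_i\|-D)_+ .$$

This has three consequences.

- Each $I_i(x)$ meets $E(x)$, so $\Pi_{I_i(x)}$ maps $E(x)$ into itself.
- If $\|x-s_i\|\le D$, then $I_i(x)=\{v_i\}\subseteq E(x)$, and all later sites are irrelevant at $x$.
- If $\|x-s_i\|\ge D+R$, then $I_i(x)\supseteq E(x)$, so $\Pi_{I_i(x)}$ is the identity on $E(x)$.

Let $x_0\in X$ and $x\in B(x_0,2R)$. The earliest site in $B(x_0,D-2R)$ is within $D$ of $x$, so $\bar\psi_j(x)\in E(x)$. Each earlier site either lies in the shell or is at least $D+R$ from $x$. Thus the exposed sites determine $\bar\psi_j$ on $B(x_0,2R)$. By (3), they determine $\psi_j$ and $\nabla\psi_j$ on $B(x_0,R)$.

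Finally, $|\psi_j-\psi|\le2a+\ell R\le3a$. The derivative bounds follow from $S\le C\bar\ell$ and $nS/R\le C\bar\ell^22^j$.

c) An exposure reveals at most one site of its inner ball. The expected number of sites in a fixed shell is

$$C_0n\Lambda\big[(1+3R/D)^n-(1-2R/D)^n\big]\le C_0n\Lambda\cdot 8nR/D=1 .$$

Suppose that a site is not revealed by the first $i-1$ exposures. Deleting it then changes neither their outcomes nor the decision of whether and where to make exposure $i$. Apply the Mecke formula $\mathbb E\sum_{s\in\mathcal P}\varphi(s,\mathcal P\setminus\{s\})=\int\mathbb E\varphi(s,\mathcal P)\,\nu(ds)$ to the marked Poisson process $\mathcal P$ with intensity $\nu$. It shows that the expected number of new shell sites in exposure $i$ is at most the probability that this exposure occurs. Summing over $i$ proves the claim. ∎

### C.2 Proof of Lemma 3

a) A measurement is the Gaussian linear functional $\langle u\Phi_j(x)^\top,\Theta_j\rangle$. Apply Gram–Schmidt to the measured matrices in order. Given the past, the coordinate of $\Theta_j$ along each new direction is $\mathcal N(0,1/m')$. The sum $Z$ of the squares of these coordinates therefore satisfies $\mathbb EZ\le\mathbb Ek/m'$.

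Take $q$ separated hits and put $Q=\sum_iu_i\Phi_j(x_i)^\top$. Their features have pairwise inner products in $[0,1/N]$, so $\|Q\|_F^2\le36(q+q^2/N)\le72q$. Since $Q$ lies in the measured span,

$$q/32\le\langle Q,\Theta_j\rangle\le\sqrt{72qZ}.$$

Hence $q\le CZ$.

b) When a cube is first visited, its key is a fresh $\mathcal N(0,I/m')$ vector. Its norm lies outside $[\frac12,2]$ with probability at most $2e^{-cm'}$.

c) Put $\omega=\sqrt\Lambda/R_j\le C\bar\ell2^j$. Differentiating the kernel gives $\|\nabla^r\Phi_j\|\le C\omega^r$ for $r\le3$. For $r=0,1,2$, consider the bounded set

$$\mathcal A_r=\{\omega^{-r}\nabla^r\Phi_j(x)[v,\dots,v]:x\in X,\ \|v\|=1\}.$$

It has $\eta$-nets of size at most $(e^{C\Lambda}/\eta)^{2n}$. By Dudley's inequality, its Gaussian complexity is at most $C\sqrt{n\Lambda}$. The matrix deviation inequality [25, Theorem 9.1.1] then gives

$$\mathbb E\sup_{z\in\mathcal A_r}\big|\|\Theta_jz\|-\|z\|\big|\le C\sqrt{n\Lambda/m'}\le\tfrac14$$

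for large $C_1$. By Gaussian concentration, the supremum exceeds $\frac12$ with probability at most $e^{-cm'}$. ∎

### C.3 Proof of Lemma 4

Let $b_j=\psi_j-\psi_{j-1}$. Lemma 2.b gives $|b_j|\le9\cdot2^{-j}$.

The first term of $H$ has Hessian in $u$ of norm at most $C/\kappa$, and different levels act on different blocks. The second term has Hessian in $(u,\tau)$ of norm at most $C|b|$. These constants do not depend on $\kappa$. For large $\kappa$, therefore,

$$\|\nabla^2_{yy}g-I\|\le\frac C\kappa+\sum_j\frac{C}{\kappa(j+1)^2}\le\frac12 .$$

Consider the point with $y_j=\rho_j\theta_j(x)$, $y'=0$ and $t=\psi(x)$. There $u=\theta$, $\frac14\le\|\theta\|^2\le4$ and $|\tau|\le3/\kappa$. So $H=\langle u,\theta\rangle+b\tau$ in a neighborhood. At this point

$$\nabla_{y_j}g=y_j-\rho_j\theta_j=0,\qquad\partial_tg=t-\sum_jb_j=0 .$$

The point is thus $y^*(x)$. Its norm is at most $C$, and $f(x,y^*(x))=\psi(x)$.

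On the set where $\|\theta\|\le2$ and $|b|\le1$, all first and second derivatives of $H$ are bounded by an absolute constant. Hence $\|\nabla_yh_j\|\le C\rho_j$. It follows that $\|\nabla_yg\|\le\|y\|+C$ and

$$\mathbb E\|\nabla_yG-\nabla_yg\|^2\le C\sum_j(\pi_j^{-1}-1)\rho_j^2\le C\sum_j(j+1)^{-2}.\tag{7}$$

This proves Assumption 1.

Now assume (6). By Lemmas 2.b and 3.c, the arguments of $H$ in $h_j$ have $x$-derivatives bounded by $C\bar\ell2^j$, and these derivatives are $C\bar\ell^24^j$-Lipschitz. For $j=J$ this uses $2^J\ge e^\Lambda$. The chain rule gives, almost everywhere,

$$\|\nabla_xh_j\|\le C\rho_j(j+1)^2\bar\ell,\qquad\|\nabla^2_{xy}h_j\|\le C(j+1)^2\bar\ell,\qquad\|\nabla^2_{xx}h_j\|\le C(j+1)^4\bar\ell^2 .$$

Since $\bar\ell\le\Lambda^{-3}$, the last two bounds sum over $j\le J$ to an absolute constant. The first is at most $C\rho_j$. Thus $\|\nabla_xg\|\le C$, and (7) holds for the full gradient. ∎

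## D Section 4 Auxiliary Results

**Proof of Proposition 2.** We build a path of convex wells, each entered through a narrow hidden cone. Occasional long links keep the Lipschitz constant small.

*Construction.* Let $M\ge1$ be an integer, $T=M^2$ and $r=10^{-3}$. Draw $w_1,\dots,w_T$ independently and uniformly from $\{0\}\times\{\pm(n-1)^{-1/2}\}^{n-1}$. The unit vector $d_k=\frac{\sqrt3}2e_1+\frac12w_k$ makes an angle of $30^\circ$ with $e_1$.

Link $k$ has length $l_k=20M$ if $k\equiv1\pmod M$, and $l_k=1$ otherwise. Starting from $c_0=0$ and $\Delta_0=0$, set

$$c_k=c_{k-1}+l_kd_k,\qquad\Delta_k=\Delta_{k-1}+l_k+r .$$

Thus $\|c_k\|\le\Delta_k\le22M^2$. Let $K_k$ be the convex hull of $c_{k-1}$ and $B(c_k,l_k/10)$, and let $q_k=\operatorname{dist}(\cdot,K_k)$. Define $P_0(x)=\|x\|$ and

$$P_k(x)=\|x-c_k\|-\Delta_k+9q_k(x)+5\cdot10^4M\,(q_k(x)-r)_+,\qquad U=\min_{0\le k\le T}P_k .$$

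Each $P_k$ is convex, and $U$ is $CM$-Lipschitz. Also $|U-P_0|\le44M^2$, and $U=P_0$ outside $B(0,100M^2)$. An index $k$ is *active* at $x$ if $P_k(x)=U(x)$.

*Step 1: three geometric facts.* Fix $k\ge1$ and write $z=x-c_{k-1}$.

**(F1)** If $q_k(x)<r/9$, then $P_k(x)<P_j(x)$ for all $j<k$.

This follows from $\Delta_k-\Delta_j\ge\|c_k-c_j\|+r$ and the triangle inequality.

**(F2)** If $k$ is active at $x$, then $q_k(x)\le2r\max\{1,\|z\|\}$.

If $k=1$ or $\|z\|\ge M$, then $P_0(x)\le-\Delta_{k-1}+45M\|z\|$. Otherwise, let $j<k$ be the last long link. Then $\|x-c_j\|\le2M$, so $x\in K_j$ and $P_j(x)\le-\Delta_{k-1}+4M$. In both cases, (F2) follows by comparison with

$$P_k(x)\ge-\Delta_{k-1}-r-\|z\|+9q_k(x)+5\cdot10^4M(q_k(x)-r)_+ .\tag{8}$$

**(F3)** Let $\vartheta$ be the angle between $z$ and $d_k$, and let $\vartheta_0=\arcsin0.1<6^\circ$. Then

$$q_k(x)\ge\|z\|\sin\min\{(\vartheta-\vartheta_0)_+,90^\circ\},$$

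with equality if $\|z\|\le r$.

Indeed, $K_k$ lies in the cone with apex $c_{k-1}$, axis $d_k$ and half-angle $\vartheta_0$. The two sets coincide within $B(c_{k-1},r)$.

*Step 2: stationary points lie near $c_T$.* Let $\|x-c_T\|\ge r$, and let $\mathcal B$ be the open ball of radius $10^{-7}$ about $x$. We find $v$ such that

$$\|v\|\le1.25\qquad\text{and}\qquad\langle\nabla U(x'),v\rangle\ge0.12\quad\text{for almost every }x'\in\mathcal B.\tag{9}$$

Almost everywhere, $\nabla U$ is the gradient of an active piece. Let $k$ be the largest index active somewhere in $\mathcal B$.

Suppose first that no other index is active in $\mathcal B$. Then $\|x-c_k\|\ge r/9$; for $k<T$ this is (F1) applied to link $k+1$. By convexity,

$$\langle\nabla P_k(x'),x-c_k\rangle\ge P_k(x')-P_k(x'-x+c_k)\ge\|x-c_k\|-2\cdot10^{-7}.$$

So the unit vector along $x-c_k$ satisfies (9).

Suppose next that a smaller index is active somewhere in $\mathcal B$. By (F1), $q_k\ge10^{-4}$ on $\mathcal B$, and in particular $\|z\|\ge10^{-4}$. The map $I-\Pi_{K_k}$ is nonexpansive, so the unit vectors $\nabla q_k(x')$ are within $0.002$ of $\nu=\nabla q_k(x)$. Since $c_{k-1}\in K_k$, we have $\langle\nu,z\rangle\ge0$. Take

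$$v=z/\|z\|+\nu/4 .$$

Then $\langle\nabla q_k(x'),v\rangle\ge0.24$, so $\langle\nabla P_k(x'),v\rangle\ge9\cdot0.24-1.25>0.12$. Now let $j<k$ be active at $x'$. There are two cases.

- Suppose that $\|x'-c_{k-1}\|<0.1$. Then $P_{k-1}(x')<-\Delta_i\le P_i(x')$ for all $i<k-1$, so $j=k-1$. Its gradient is within $0.002$ of $z/\|z\|$, which gives (9).
- Suppose that $\|x'-c_{k-1}\|\ge0.1$. Apply (F2) and (F3) at a point of $\mathcal B$ where $k$ is active. They show that all of $\mathcal B-c_{k-1}$ is within $8^\circ$ of $d_k$, and hence within $38^\circ$ of $e_1$. The vector $x'-c_j$ is the sum of $x'-c_{k-1}$ and a nonnegative combination of the $d_i$. It is therefore within $68^\circ$ of $z$ and, if $j\ge1$, of $d_j$. On the half-space $\langle d_j,\cdot-c_j\rangle>0$ we have $q_j=(\|\cdot-c_j\|-l_j/10)_+$. So $\nabla P_j(x')$ points along $x'-c_j$ and has norm at least $1$, as is also true for $j=0$. Its inner product with $v$ is at least $\cos68^\circ-\frac14>0.12$.

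*Step 3: later links are hidden.* Call $x$ *aligned* with link $k$ if $|\langle w_k,z\rangle|>\|z\|/20$.

Suppose that $x$ is not aligned with $k$. Then $\vartheta\ge26^\circ$ unless $z=0$, and (F3) gives $q_k(x)\ge\|z\|/3$. In particular, $x\notin B(c_k,r)$.

If $k$ is nevertheless active at $x$, then (F2) gives $\|z\|\le6r$. Hence $P_{k-1}(x)=\|z\|-\Delta_{k-1}$, and (8) forces $\|z\|\le r$.

Consequently, at every point aligned with no link $\ge k$, the function $U$ equals

$$U_k=\begin{cases}\min_{j\le k}P_j&\text{on }B(c_{k-1},r),\\ \min_{j<k}P_j&\text{elsewhere.}\end{cases}$$

On $B(c_{k-1},r)$, the piece $P_k$ depends on $w_k$ only through $\langle d_k,z\rangle$. As functions of this quantity, $\|z-l_kd_k\|$ is $2$-Lipschitz and, by (F3), $q_k$ is $10$-Lipschitz. Flipping coordinate $i$ of $w_k$ thus changes $U_k(x)$ by at most $92|z_i|/\sqrt{n-1}$. The squares of these changes sum to at most $1/n$ on that ball, and they vanish outside it.

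*Step 4: the cost of one link.* Suppose that an algorithm observes $N$ values of $AU$ with standard Gaussian noise, where $A>0$. Assume $n\ge C\log((N+2)T)$. Fix the algorithm's randomness, regard its output as a final query, and put $N_0=\lfloor n^2/(10^5A^2)\rfloor$.

Let $\mathcal E_k$ be the event that a query aligned with some link $\ge k$ is made after at most $N_0$ earlier queries in $B(c_{k-1},r)$. By Step 3, we may compute $\mathbb P(\mathcal E_k)$ in the run against $AU_k$, stopped when query number $N_0+1$ in that ball is requested. Let $\mathcal T$ be the transcript of this run, and condition on $w_{<k}$.

The coordinates of $w_k$ are independent, and $\mathcal T$ does not involve $w_{>k}$. Therefore

$$I(w_{\ge k};\mathcal T)\le\sum_iI(w_{k,i};\mathcal T\mid w_{k,-i})\le\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_w\,\|\,\mathbb P_{w^{(i)}})\le\frac{N_0A^2}{2n}.$$

Here $w^{(i)}$ has coordinate $i$ of $w_k$ flipped. The last step uses the chain rule for Gaussian observations and Step 3.

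If $\mathcal T$ were independent of $w_{\ge k}$, Hoeffding's inequality would bound the probability of an aligned query by $2(N+1)Te^{-(n-1)/800}\le e^{-n/1600}$. The data-processing inequality now gives

$$\mathbb P(\mathcal E_k)\le\frac{1600}n\Big(\frac{N_0A^2}{2n}+\log2\Big)\le0.05 .$$

An output in $B(c_T,r)$ is aligned with link $T$. For each $k$, it implies either $\mathcal E_k$ or more than $N_0$ queries in $B(c_{k-1},r)$. These balls are disjoint. Averaging over $k$, the output lies in $B(c_T,r)$ with probability at most

$$0.05+\frac N{T(N_0+1)}\le0.1\qquad\text{whenever }N\le\frac{Tn^2}{2\cdot10^6A^2}.\tag{10}$$

*Step 5: scaling and smoothing.* For a small absolute constant $c'$, put

$$\lambda=4\cdot10^7\delta,\qquad A=22\epsilon\lambda,\qquad M=\lfloor c'(\delta\epsilon)^{-1/2}\rfloor,\qquad\hat\psi(x)=A\,U(x/\lambda).$$

By (9), every $(2\delta,2\epsilon)$-stationary point of $\hat\psi$ lies in $\lambda B(c_T,r)$. By (10), an algorithm with $N\le cn^2\delta^{-3}\epsilon^{-3}$ values finds one with probability at most $0.1$. The condition on $n$ in Step 4 follows from the hypotheses.

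Let $\psi^0(x)=22\epsilon\|x\|$ for $\|x\|\ge1$, and $\psi^0(x)=11\epsilon(1+\|x\|^2)$ otherwise. For small $c'$ and $c$, the function $\hat\psi-\psi^0$ is bounded by $\frac14$, is $\frac12\sqrt{\epsilon/\delta}$-Lipschitz, and vanishes outside a ball of radius $C/\epsilon$. Set

$$\eta=(\delta\epsilon/n)^3,\qquad\phi=(\hat\psi-\psi^0)^{(\eta)},\qquad\psi=\psi^0+\phi .$$

Together with (3), this gives a), b), and the stated bounds on $\psi$.

The gradient $\nabla\psi(x)$ is within $22\epsilon\eta\le\epsilon$ of the average of $\nabla\hat\psi$ over $B(x,\eta)$. So every $(\delta,\epsilon)$-stationary point of $\psi$ is $(2\delta,2\epsilon)$-stationary for $\hat\psi$. Finally, $|\psi-\hat\psi|\le\eta$. By Pinsker's inequality, replacing $\hat\psi$ with $\psi$ changes the law of the transcript by at most $\eta\sqrt N\le0.1$ in total variation. Averaging over the $w_k$ proves c). ∎
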